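# The Quadratic Cost of Hybrid Differentially Private Classification on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately two parties can learn a linear classifier from vertically partitioned data when differential privacy (DP) is the only protection on their messages. On data separable with margin $\gamma$, reaching error $\alpha$ with budget $\epsilon\le1$ takes $\tilde\Theta(1/(\alpha^2\gamma^2\epsilon^2))$ records. With cryptography or a trusted curator, $\tilde O(1/(\alpha\gamma^2\epsilon))$ records suffice. The lower bound allows unlimited interaction and lets each party keep unperturbed weights. A one-pass protocol with one bit per party per record attains it. We also prove that every hypothesis class on a finite domain needs either $O(1/\alpha)$ or $\Theta(1/\alpha^2)$ records, and that a graph connectivity condition decides which. Both lower bounds follow from one theorem: a private protocol cannot detect $o(\sqrt n)$ unusual records among records with connected support. The theorem also gives the optimal gap, $\Theta(\sqrt n/\epsilon)$, for private set disjointness.

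## 1 Introduction

In vertical federated learning (VFL), two organizations hold different attributes of the same people and train a model by exchanging intermediate results (IRs). These are usually protected by homomorphic encryption or secure computation, which is expensive. Wang et al. [1] proposed HDP-VFL, which perturbs the IRs instead. Its privacy requirement is hybrid: the messages must be differentially private, while each party's weights need only be private with respect to the other party's data. Their classification experiments suggest that, with an adequate budget, this costs almost no accuracy.

Their theory does not decide whether the cost is negligible, since its utility bound does not tend to zero as the sample grows. Later minimax results are encouraging. For correlation estimation and noisy linear regression, a constant budget loses only constant or logarithmic factors [2, 3]. In those problems, however, sampling noise is already as large as the privacy noise. Classification on separable data is different, because its non-private error decays like $1/n$. Reaching that rate requires noticing a handful of misclassified records, when neither party can tell alone which records they are.

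We show that this is impossible. There are three contributions.

First, we find the minimax error for large-margin halfspaces, $\tilde\Theta(1/(\gamma\epsilon\sqrt n))$. The $n^{-1/2}$ lower bound persists at every constant budget, even if the label holder has only one binary feature. Matching the non-private rate requires $\epsilon=\Omega(\log n)$.

| Protection | Records needed for error $\alpha$ |
|---|---|
| None | $\tilde O(1/(\alpha\gamma^2))$ |
| DP with a curator or cryptography [4, 5] | $\tilde O(1/(\alpha\gamma^2\epsilon))$ |
| Hybrid DP (this paper) | $\tilde\Theta(1/(\alpha^2\gamma^2\epsilon^2))$ |

Second, we characterize the hypothesis classes on finite domains that suffer this loss. No intermediate rate occurs.

Third, we prove an indistinguishability theorem for fully interactive two-party protocols that applies even when the data have infinite Fisher information. It yields the lower bounds above and a tight bound for private set disjointness.

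## 2 Related Works

**Private VFL.** Chakraborty, Auddy and Cai [3] obtain minimax rates for a correlation split between two servers. Auddy, Cai and Chakraborty [2] treat linear regression with noise variance bounded away from zero, for protocols that exchange two messages per block of records. We treat noiseless labels and place no restriction on interaction.

**Two-party DP.** The closest lower bounds are those of McGregor et al. [6], sharpened by Haitner et al. [7]. They show that inner product and Hamming distance need additive error $\Omega(\sqrt n)$. Hadar et al. [8] prove related bounds under communication constraints. The hard inputs in [6, 7] have counts of order $n$, and such bounds do not show that a *small* count is hard to detect. Indeed, Hamming distance can be privately approximated within a constant factor and polylogarithmic additive error [9]. We know of no earlier $\sqrt n$ bound for distinguishing an empty intersection from a nonempty one.

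**Borrowed tools.** Conditioning on a variable that makes the two inputs independent comes from communication complexity [10]. Lemma 2 adapts the pinning argument of [11, 12]. Our perceptron combines tree aggregation [13, 14, 15], the dimension-free effect of Gaussian noise on linear scores [16], and random Fourier features [17]. The fast learner in Theorem 5 uses parity sketches [9, 18]. The main new step is the cancellation in Lemma 4.

## 3 Preliminaries

**Vertical Federated Learning.** There are $n$ records $(u_i,v_i)$, drawn independently from a distribution $P$. The active party holds $u_i=(x_i^A,y_i)$ and the passive party holds $v_i=x_i^B$. A protocol may use public coins, private coins and any finite number of messages. Its *transcript* $\tau$ consists of the messages and public coins. A party's *view* consists of its data, its private coins and $\tau$.

**Differential Privacy.** We use the requirement of [1].

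**Definition 1 (Hybrid DP).** A protocol is $(\epsilon,\delta)$-private if, for any two inputs that differ in one $u_i$ or one $v_i$, the laws $Q,Q'$ of the transcript satisfy $Q(S)\le e^\epsilon Q'(S)+\delta$ for all events $S$.

Anything a party computes from its view is then private with respect to the other party's data (Property 2, Appendix A). This is the joint differential privacy (JDP) required of the weights in [1].

For $z\in[-1,1]$, the randomized response $\mathrm{RR}_\epsilon(z)$ is the random element of $\{\pm\coth(\epsilon/2)\}$ with mean $z$. It is $(\epsilon,0)$-private.

**Classifiers.** An output classifier is *one-sided* if a designated party computes it from its view. This includes public classifiers. It is *split* if it has the form $\operatorname{sign}(S^A(x^A)+S^B(x^B))$, where each party computes its own real-valued function from its view. HDP-VFL outputs a split classifier with linear $S^A,S^B$. The error of a classifier is its probability of misclassifying a fresh record.

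**Definition 2 (Margin).** $P$ has margin $\gamma$ if there is a unit vector $w^*$ such that, almost surely, $\|x\|_2\le1$, $y\in\{\pm1\}$ and $y\langle w^*,x\rangle\ge\gamma$, where $x=(x^A,x^B)$.

## 4 A One-Bit Private Perceptron

### 4.1 Algorithm

The perceptron updates when the sum of the two parties' scores has a small margin. We write the indicator of that event as an average of products, with one factor known to each party. Perturbing a factor then introduces no bias.

Let $K=\lceil 8n/\gamma\rceil+1$. Let $\chi:\mathbb Z\to\{0,1\}$ have period $2K+1$ and equal $\mathbf 1[m\le1]$ for $|m|\le K$. It is the indicator of a cyclic interval, so its Fourier coefficients satisfy $|\hat\chi(j)|\le1/(2|j|)$ for $0<|j|\le K$. Hence $\Lambda:=\sum_j|\hat\chi(j)|\le2+\log K$.

Draw $j$ with probability $|\hat\chi(j)|/\Lambda$, and put $\omega=2\pi j/(2K+1)$ and $\vartheta=\arg\hat\chi(j)$. Then
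$$\chi(m)=\Lambda\,\mathbb E\cos(\omega m+\vartheta).\tag{1}$$
The remaining parameters are
$$\Gamma=2\Lambda\coth(\epsilon/4),\quad \eta=\frac1{\Gamma\sqrt n},\quad \ell=\lfloor\log_2n\rfloor+1,\quad \sigma=\frac{8\Gamma\sqrt{\ell\log(1/\delta)}}{\epsilon}.$$

**Algorithm 1.** For $t=1,\dots,n$:

1. Each party sets its block of $\tilde w_t$ to $\eta$ times the total of its stored sums over the dyadic decomposition of $\{1,\dots,t-1\}$.
2. The parties round $4\langle\tilde w_t^A,x_t^A\rangle/\gamma$ and $4\langle\tilde w_t^B,x_t^B\rangle/\gamma$ to the nearest integers $k_t$ and $l_t$.
3. They publicly draw a fresh pair $(\omega,\vartheta)$ and a uniform $U\in[0,2\pi]$, and compute
$$\mathrm{IR}_t^A=y_t\cos(\omega k_t+y_t\vartheta+U),\qquad \mathrm{IR}_t^B=\cos(\omega l_t-U).$$
4. Each party sends $\mathrm{Sec}[\mathrm{IR}_t]=\mathrm{RR}_{\epsilon/2}(\mathrm{IR}_t)$ for its own IR.
5. They compute $g_t^A=2\Lambda\,\mathrm{IR}_t^A\,\mathrm{Sec}[\mathrm{IR}_t^B]\,x_t^A$ and $g_t^B=2\Lambda\,\mathrm{Sec}[\mathrm{IR}_t^A]\,\mathrm{IR}_t^B\,x_t^B$.
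6. For each dyadic interval ending at $t$, each party stores the sum of its updates over that interval plus fresh $\mathcal N(0,\sigma^2I)$ noise.

The output is $\tilde w_T$ for a public uniform $T\in\{1,\dots,n\}$.

### 4.2 An Example of the Obstruction

Let $x^A\in\{0,2\}$ and $x^B\in\{-1,0,1\}$. Compare the classifiers that predict $+$ when $x^A+x^B\ge0$ and when $x^A+x^B\ge1$. They disagree only at $(0,0)$. The five records on which they agree are
$$((0,+),1),\quad((0,-),-1),\quad((2,+),-1),\quad((2,+),0),\quad((2,+),1).$$
Viewed as edges between the values of $u$ and the values of $v$, these records form a connected graph.

A single record at $(0,0)$ identifies the right classifier. But each half of that record also occurs in common records, so neither party sees anything unusual. Theorem 3 shows that private interaction does not overcome this.

## 5 Theoretical Analyses

In Sections 5.1 and 5.2 we assume $n\ge2$, $\epsilon\le1$ and $0<\delta\le1/3$, and that each party's feature vectors have norm at most one. All proofs are in Appendix B.

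**Lemma 1 (Unbiased update).** Given the past and record $t$, the update $g_t=(g_t^A,g_t^B)$ has mean $\chi(y_t(k_t+l_t))\,y_tx_t$. Each block of $g_t$ has norm at most $\Gamma$ times that of the corresponding block of $x_t$.

### 5.1 Privacy Guarantees

**Theorem 1 (DP and JDP).** Algorithm 1 is $(\epsilon,\delta)$-private. It remains so if all the weights $\tilde w_t$ are published.

### 5.2 Utility Analyses

**Theorem 2 (Upper bound).** If $P$ has margin $\gamma$, then in any dimension the output of Algorithm 1 has expected error
$$O\!\left(\frac{\log n\,\sqrt{\log(1/\delta)}}{\gamma\epsilon\sqrt n}\right).$$

### 5.3 Lower Bounds

From now on $\epsilon>0$ is arbitrary unless stated otherwise. Write $\bar\epsilon=\min(\epsilon,1)$. **All lower bounds assume $\delta\le\bar\epsilon^3/n$.** The letters $c,C$ denote positive absolute constants.

**Theorem 3 (Rare records are invisible).** Let $\mathcal U,\mathcal V$ be finite sets. Let $G$ be a connected bipartite graph with sides $\mathcal A\subseteq\mathcal U$ and $\mathcal B\subseteq\mathcal V$. Let $P,P'$ be distributions on $\mathcal U\times\mathcal V$ that agree outside $\mathcal A\times\mathcal B$ and give mass at least $\kappa>0$ to every edge of $G$. Put $p=\max|P-P'|$.

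For any $(\epsilon,\delta)$-private protocol and either party, let $\mathrm{TV}$ be the total variation distance between that party's views under $P^n$ and $P'^n$. There are constants $c_G,C_G>0$, depending only on $G$, such that:

1. If $P$ and $P'$ have the same two marginals, then $\mathrm{TV}\le C_Ge^{C\epsilon}\,\epsilon\,p\sqrt{n/\kappa}$.
2. For arbitrary marginals, if $p\le c_G\kappa$, then $\mathrm{TV}\le C_Ge^{C\epsilon}\,p\sqrt{n/\kappa}$.

The distribution $P'$ may put mass on records that are impossible under $P$. A private curator then distinguishes the two once $p\gg1/(\bar\epsilon n)$.

**Theorem 4 (Halfspaces).** Let $\gamma\le1/4$. Suppose the active party has at least one feature and the passive party has at least $1/(2\gamma^2)$. For every $(\epsilon,\delta)$-private protocol with a one-sided or split output, some distribution with margin $\gamma$ gives expected error at least
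$$c\,\min\left\{1,\ \frac{e^{-C\epsilon}}{\gamma\epsilon\sqrt n}\right\}.$$

For $\epsilon\le1$, Theorems 2 and 4 match up to the factor $\log n\sqrt{\log(1/\delta)}$. For fixed $\gamma$, error $\tilde O(1/n)$ requires $\epsilon=\Omega(\log n)$. Since $S^A,S^B$ are arbitrary, nonlinear local models do not help. Appendix C shows that the slow rate also occurs for smooth feature distributions.

**Corollary 1 (Set disjointness).** The parties hold $X,Y\subseteq\{1,\dots,n\}$ as indicator vectors. Suppose an $(\epsilon,\delta)$-private protocol lets one party distinguish $X\cap Y=\emptyset$ from $|X\cap Y|\ge k$ with probability $2/3$. Then
$$k\ge c\min\{n,\ e^{-C\epsilon}\sqrt n/\epsilon\}.$$
For $\epsilon\le1$ this is tight up to a constant factor.

In particular, allowing a constant multiplicative error does not reduce the additive error of private intersection size.

### 5.4 A Dichotomy

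Let $\mathcal H$ be a class of functions $\mathcal X^A\times\mathcal X^B\to\mathcal Y$, where all three sets are finite.

**Definition 3 (Linked class).** The *agreement graph* of $h,h'\in\mathcal H$ has sides $\mathcal X^A\times\mathcal Y$ and $\mathcal X^B$. It joins $(a,y)$ to $b$ when $h(a,b)=h'(a,b)=y$. The class is *linked* if there are $h,h'$ and $z=(a,b)$ with $h(z)\ne h'(z)$ such that $(a,h(z))$, $(a,h'(z))$ and $b$ lie in one component of this graph.

Let $n_{\mathcal H}(\alpha,\epsilon)$ be the least $n$ for which some $(\epsilon,\delta)$-private protocol, with $\delta\le\bar\epsilon^3/n$ and a one-sided output, has error at most $\alpha$ with probability $2/3$ on every distribution labeled by a member of $\mathcal H$.

**Theorem 5 (Dichotomy).** For $\epsilon\le1$ and sufficiently small $\alpha$, with constants depending only on $\mathcal H$,
$$n_{\mathcal H}(\alpha,\epsilon)=\begin{cases}\Theta\big(1/(\alpha^2\epsilon^2)\big)&\text{if $\mathcal H$ is linked,}\\ O\big(1/(\alpha\epsilon^8)\big)&\text{otherwise.}\end{cases}$$
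Both upper bounds hold with $\delta=0$ and a public output.

The two classifiers of Section 4.2 form a linked class. In contrast, noiseless generalized linear models $h=\psi(S^A+S^B)$ with a fixed injective $\psi$ are never linked. To see this, assign the value $\psi^{-1}(y)-S^A(a)$ to the vertex $(a,y)$ and the value $S^B(b)$ to the vertex $b$. This value is constant on components, so $(a,y)$ can share a component with $b$ only if $y=h(a,b)$. The quadratic cost thus comes from thresholding the score.

## 6 Conclusions

Replacing cryptography by DP in two-party VFL changes the error on separable data from about $1/n$ to about $1/\sqrt n$. Neither interaction nor locally held weights prevents this. We found the optimal rate for halfspaces up to logarithmic factors, and characterized the affected classes on finite domains. We have not optimized the factor $e^{C\epsilon}$ for large budgets, the condition on $\delta$, or the power of $\epsilon$ in the fast case.

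## Broader Impact

A private system can agree with its encrypted counterpart on aggregate accuracy while failing on small groups defined by attributes of both parties. Our results show that, at a fixed budget, this can be unavoidable for groups much smaller than $\sqrt n$. Applications that depend on such groups have a statistical reason to pay for cryptography.

## Appendix A: Properties of Protocols

We use two standard facts. Both follow by writing the probability of an execution as a product over messages and grouping the factors by sender.

**Property 1 (Product form).** There are nonnegative functions $f_\tau,g_\tau$ with $\Pr[\tau\mid u,v]=f_\tau(u)g_\tau(v)$.

**Property 2 (Views).** Given $u$ and $\tau$, the law of the active party's private coins does not depend on $v$. The same holds with the parties exchanged.

Our lower bounds use finite input sets. For continuous messages, probabilities of transcripts should be read as densities, and sums over $\tau$ as integrals.

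## Appendix B: Proofs of Results in the Main Text

### B.1 Proof of Lemma 1 [Unbiased Update]

Averaging over $U$, and then using that cosine is even,
$$2\,\mathbb E_U[\mathrm{IR}_t^A\mathrm{IR}_t^B]=y_t\cos(\omega(k_t+l_t)+y_t\vartheta)=y_t\cos(\omega y_t(k_t+l_t)+\vartheta).$$
The formula for the mean follows from (1) and the unbiasedness of randomized response. The norm bound follows from $|\mathrm{IR}|\le1$ and $|\mathrm{Sec}[\mathrm{IR}]|=\coth(\epsilon/4)$. ∎

### B.2 Proof of Theorem 1 [Privacy]

Append every stored noisy sum to the transcript when it is formed. This extended transcript determines the weights.

Change one party's part of record $i$. Given the preceding items, each item has the same law under both inputs, with two exceptions.

- That party's message at step $i$ contributes at most $\epsilon/2$ to the log-likelihood ratio.
- Its at most $\ell$ stored sums containing $i$ have their means shifted by one common vector. This vector is determined at step $i$ and has norm at most $2\Gamma$.

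Given the history through the messages of step $i$, the stored sums contribute a variable with law $\mathcal N(\mu^2/2,\mu^2)$, where
$$\mu\le\frac{2\Gamma\sqrt\ell}{\sigma}=\frac{\epsilon}{4\sqrt{\log(1/\delta)}}.$$
With probability at least $1-\delta$, this is at most $\mu^2/2+\mu\sqrt{2\log(1/\delta)}\le\epsilon/2$. So the privacy loss exceeds $\epsilon$ with probability at most $\delta$. ∎

### B.3 Proof of Theorem 2 [Upper Bound]

Let $w_t=\eta\sum_{j<t}g_j$ and $\nu_t=\langle\tilde w_t-w_t,x_t\rangle$. The vector $\tilde w_t-w_t$ is $\eta$ times a sum of at most $\ell$ Gaussian noises, all independent of $x_t$. Hence $\mathbb E\nu_t^2\le s^2$, where
$$s=\eta\sigma\sqrt\ell=\frac{8\ell\sqrt{\log(1/\delta)}}{\epsilon\sqrt n}.$$
We may assume $s\le\gamma$, as otherwise the claim is trivial. Then $1/\gamma\le\sqrt n$, so $\Gamma=O(\log n/\epsilon)$.

Telescoping $\|w_t-w^*\|^2$ gives
$$\sum_{t=1}^n\langle g_t,w^*-w_t\rangle\le\frac1{2\eta}+\frac{\eta n\Gamma^2}2=\Gamma\sqrt n.\tag{2}$$

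Let $O_t$ be the event $|k_t+l_t|>K$. It implies $|\langle\tilde w_t,x_t\rangle|>2n$. Since $\|w_t\|\le\sqrt n$, it also implies $|\nu_t|>n$. So $\Pr[O_t]\le n^{-2}$.

Put $M_t=\chi(y_t(k_t+l_t))$. The total rounding error is at most one. Therefore, outside $O_t$,
$$y_t\langle\tilde w_t,x_t\rangle\le0\ \Longrightarrow\ M_t=1\ \Longrightarrow\ y_t\langle\tilde w_t,x_t\rangle\le\gamma/2.$$
It follows that, in all cases,
$$M_ty_t\langle x_t,w^*-w_t\rangle\ge\frac\gamma2\mathbf 1[y_t\langle\tilde w_t,x_t\rangle\le0]-|\nu_t|-2\sqrt n\,\mathbf 1_{O_t}.$$
Take expectations and apply Lemma 1 and (2). Since $\tilde w_t$ is independent of record $t$, the expected error of $\tilde w_T$ is at most
$$\frac2\gamma\left(\frac\Gamma{\sqrt n}+s+2n^{-3/2}\right).\qquad∎$$

### B.4 Proof of Theorem 3 [Rare Records Are Invisible]

In this subsection, $\lesssim$ and $O(\cdot)$ hide factors of the form $C_Ge^{C\epsilon}$.

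We first prove part 1. By symmetry it suffices to treat the active party. Assume $p>0$ and let $D=(P'-P)/p$. This matrix is supported on $\mathcal A\times\mathcal B$, has entries in $[-1,1]$, and has zero row and column sums. Put $P_t=P+tD$ for $0\le t\le p$.

By Property 2, a test of the active party's view is described by a function $\varphi(u,\tau)\in[0,1]$. Its acceptance probability $\Phi(t)$ under $P_t^n$ is a polynomial in $t$. It suffices to prove, for each fixed $t$,
$$|\Phi'(t)|\lesssim\epsilon\sqrt{n/\kappa}.\tag{3}$$

We will write $\Phi'(t)$, up to a small error, as the correlation of $\varphi$ with a sum of $n$ bounded terms. The second moment of that sum has $n^2$ cross terms. Their first-order part is cancelled by adding a conditional variance, and Lemma 2 bounds the remainder.

**Auxiliary variables.** A *link* is a pair of distinct edges of $G$ with a common vertex. In a *passive link* $e=\{(a_e,b_e^0),(a_e,b_e^1)\}$, only the passive symbol varies. *Active links* are defined symmetrically. Let $L$ be the number of links; $L\ge1$ because $D\ne0$.

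For $\theta\in[\kappa/(2L),\kappa/L]$, generate the records independently as follows.

- For each link $e$, with probability $\theta$ set $W_i=e$ and draw record $i$ uniformly from the two edges of $e$.
- For each $z\in\mathcal U\times\mathcal V$, with probability $\pi(z)=P_t(z)-\frac\theta2\#\{e:z\in e\}$ set both $W_i$ and record $i$ equal to $z$.

Each record has law $P_t$, and $\pi(z)\ge\kappa/2$ on edges of $G$. Given $W=(W_1,\dots,W_n)$, the vectors $u$ and $v$ are independent, with laws that do not depend on $\theta$.

**Tables.** Fix $\tau$. For $a\in\mathcal A$, let $f_i(a)$ be the expectation of $f_\tau(u)$ given $W_{-i}$, with $u_i$ overwritten by $a$. Define $g_i(b)$ likewise for $b\in\mathcal B$.

For a pair $i\ne j$, define $f(a,a')$ and $g(b,b')$ by conditioning on $W_{-ij}$ and overwriting coordinates $i$ and $j$. Then
$$Q_{aba'b'}(\tau)=f(a,a')\,g(b,b')$$
is the law of the transcript given $W_{-ij}$ when records $i,j$ are overwritten by $(a,b),(a',b')$. It is a probability distribution even if those records have probability zero under $P_t$.

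Let $m(\tau)$ be the largest of the numbers $Q_{aba'b'}(\tau)$. Call $\tau$ *good* for $(i,j,W_{-ij})$ if all these numbers are positive and at least $e^{-5\epsilon}m(\tau)$. Otherwise call it *bad*.

By group privacy, any two of these laws satisfy $Q(S)\le e^{4\epsilon}Q'(S)+4e^{4\epsilon}\delta$. Taking $S=\{Q>e^{5\epsilon}Q'\}$ gives $(1-e^{-\epsilon})Q(S)\le4e^{4\epsilon}\delta$. Summing over pairs of laws,
$$\sum_{\tau\text{ bad}}m(\tau)\lesssim\delta/\bar\epsilon.\tag{4}$$
The same definition and bound apply to the one-record laws $f_i(a)g_i(b)$.

Fix base symbols $a_0\in\mathcal A$ and $b_0\in\mathcal B$. For good $\tau$, put $f_0=f(a_0,a_0)$, $r(a)=f(a,a_0)/f_0$ and $r'(a')=f(a_0,a')/f_0$. Define $g_0,s,s'$ from $g$ in the same way, and define $\beta_f,\beta_g$ by
$$f(a,a')=f_0\,r(a)r'(a')e^{\beta_f(a,a')},\qquad g(b,b')=g_0\,s(b)s'(b')e^{\beta_g(b,b')}.\tag{5}$$
The entries of $r,r',s,s'$ lie in $[e^{-5\epsilon},e^{5\epsilon}]$. The matrices $\beta_f,\beta_g$ vanish on their base row and column. The quantity
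$$\Delta=\max|\beta_f|+\max|\beta_g|\le20\epsilon$$
measures how far the two tables are from rank one.

Write $\beta_g[\cdot,\cdot]$ for the bilinear form of $\beta_g$. For a passive link $e$, let $d_e=\mathbf 1_{b_e^1}-\mathbf 1_{b_e^0}\in\mathbb R^{\mathcal B}$. Since $G$ is connected, every difference $\mathbf 1_b-\mathbf 1_{b'}$ is a signed sum of at most $|\mathcal B|$ vectors $d_e$.

**Lemma 2 (Pinning).** For some $\theta\in[\kappa/(2L),\kappa/L]$,
$$\sum_{i\ne j}\mathbb E_{W_{-ij}}\sum_{\tau\text{ good}}f_0g_0\Delta^2\lesssim n\epsilon^2/\kappa.$$

*Proof.* The function $H(x,y)=(x-y)^2/(x+y)$, with $H(0,0)=0$, is convex on the nonnegative quadrant. For $z=(a,b)$ write $Q_i^z=f_i(a)g_i(b)$, and define
$$\Psi(\theta)=\sum_i\ \sum_{\text{links }\{z,z'\}}\mathbb E_{W_{-i}}\sum_\tau H(Q_i^z,Q_i^{z'}).$$
For $x\ge y$ we have $x-y\le(e^\epsilon-1)y+(x-e^\epsilon y)_+$, and therefore
$$H(x,y)\le(e^\epsilon-1)^2y+2(x-e^\epsilon y)_+.$$
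The two records of a link differ in one symbol. So privacy gives
$$0\le\Psi(\theta)\le nL\big((e^\epsilon-1)^2+4\delta\big)\lesssim n\epsilon^2.$$
By the mean value theorem, some $\theta$ in the interval satisfies $-\Psi'(\theta)\lesssim n\epsilon^2/\kappa$.

For each link $e'$, increasing $\theta$ moves the mass of $W_j$ from the two edges of $e'$, at rate $1/2$ each, to $e'$ itself. The value of $Q_i^z$ at $W_j=e'$ is the average of its values at those two edges. Hence $-\Psi'(\theta)$ is the sum over $i\ne j$, links $e=\{z,z'\}$, links $e'$ and transcripts $\tau$ of the expectation over $W_{-ij}$ of
$$\frac{H(x_0,y_0)+H(x_1,y_1)}2-H\Big(\frac{x_0+x_1}2,\frac{y_0+y_1}2\Big).$$
Here $(x_k,y_k)$ is the value of $(Q_i^z,Q_i^{z'})$ when $W_j$ is edge $k$ of $e'$.

Every such gap is nonnegative. For good $\tau$, it equals
$$\frac{2(x_0y_1-x_1y_0)^2}{(x_0+y_0)(x_1+y_1)(x_0+y_0+x_1+y_1)},$$
and all four numbers are within a factor $e^{5\epsilon}$ of $f_0g_0$.

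If $e,e'$ are both passive, then $x_0y_1/(x_1y_0)=\exp(\beta_g[d_e,d_{e'}])$. So the gap is $\gtrsim f_0g_0\,\beta_g[d_e,d_{e'}]^2$. By connectivity,
$$|\beta_g(b,b')|=\big|\beta_g[\mathbf 1_b-\mathbf 1_{b_0},\mathbf 1_{b'}-\mathbf 1_{b_0}]\big|\lesssim\max_{e,e'}|\beta_g[d_e,d_{e'}]|.$$
Pairs of active links control $\beta_f$ in the same way. Summing proves the lemma. ∎

Fix this $\theta$. Define $r_i(a)$ and $s_i(b)$ by clipping $f_i(a)/f_i(a_0)$ and $g_i(b)/g_i(b_0)$ to $[e^{-5\epsilon},e^{5\epsilon}]$. Use the value $1$ if the denominator vanishes. These are functions of $(W_{-i},\tau)$.

Choose a neighbor $b_a$ in $G$ for each $a\in\mathcal A$. Set
$$\xi_i=\frac1{\pi(a,b_a)}\sum_bD(a,b)\frac{s_i(b)}{s_i(b_a)}\quad\text{if }W_i=(a,b_a)\text{ for some }a,$$
and $\xi_i=0$ otherwise. The rows of $D$ sum to zero, so the inner sum is $O(\epsilon)$. Consequently $\mathbb E\xi_i^2\lesssim\epsilon^2/\kappa$.

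**Lemma 3 (Derivative).** $\ \Phi'(t)=\mathbb E[\varphi\sum_i\xi_i]+O(n\delta/\bar\epsilon)$.

*Proof.* Define $f_i^\varphi(a)$ like $f_i(a)$, with $\varphi f_\tau$ in place of $f_\tau$. Then $0\le f_i^\varphi\le f_i$. The product rule gives
$$\Phi'(t)=\sum_i\mathbb E_{W_{-i}}\sum_\tau\sum_{a,b}D(a,b)\,f_i^\varphi(a)\,g_i(b).$$
The definition of $\xi_i$ gives
$$\mathbb E[\varphi\xi_i]=\mathbb E_{W_{-i}}\sum_\tau\sum_{a,b}D(a,b)\,f_i^\varphi(a)\,g_i(b_a)\frac{s_i(b)}{s_i(b_a)}.$$
If $\tau$ is good for the one-record laws, no clipping occurs and the summands agree. By (4), the other transcripts contribute $O(\delta/\bar\epsilon)$ for each $i$. ∎

**Lemma 4 (Cancellation).** $\ \mathbb E(\sum_i\xi_i)^2\lesssim n\epsilon^2/\kappa$.

*Proof.* **Step 1: a centered correction.** For vectors $r,s$ with entries in $[e^{-5\epsilon},e^{5\epsilon}]$, put
$$q(r,s)=\sum_{a,b}D(a,b)\,r(a)s(b)\,(\mathbf 1_b-\mathbf 1_{b_a})=\sum_{a,b}D(a,b)\,\big(r(a)s(b)-1\big)(\mathbf 1_b-\mathbf 1_{b_a}).$$
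The two forms agree because $D$ has zero row and column sums.

In the second form, expand each $\mathbf 1_b-\mathbf 1_{b_a}$ as a fixed signed sum of the $d_e$. This gives $q=\sum_eq_e\,d_e$, summed over passive links, with $|q_e(r,s)|\lesssim\epsilon$. Define
$$c_e(r,s)=2q_e(r,s)\,\frac{s(b_e^0)+s(b_e^1)}{r(a_e)\,s(b_e^0)\,s(b_e^1)}.$$
On its domain, $c_e$ is $O(\epsilon)$ and has Lipschitz constant $O(1)$.

If $W_i$ is a passive link $e$, let $J_i=\mathbf 1[v_i=b_e^1]$ and
$$\zeta_i=\theta^{-1}c_e(r_i,s_i)\big(J_i-\mathbb E[J_i\mid W,\tau]\big).$$
Otherwise let $\zeta_i=0$. Then $\mathbb E\zeta_i^2\lesssim\epsilon^2/\kappa$. Adding the nonnegative quantity $\mathbb E(\sum_i\zeta_i)^2$ gives
$$\mathbb E\Big(\sum_i\xi_i\Big)^2\le O(n\epsilon^2/\kappa)+\sum_{i\ne j}\big(\mathbb E\xi_i\xi_j+\mathbb E\zeta_i\zeta_j\big).\tag{6}$$

Fix $i\ne j$ and $W_{-ij}$. Let $X(\tau)$ and $Y(\tau)$ be the contributions of $\tau$ to $\mathbb E[\xi_i\xi_j\mid W_{-ij}]$ and $\mathbb E[\zeta_i\zeta_j\mid W_{-ij}]$. In both, the probabilities of $W_i,W_j$ cancel the factors $1/\pi$ and $1/\theta$. We compare $X+Y$ with
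$$Z(\tau)=\sum_{a,b,a',b'}D(a,b)D(a',b')\,f(a,a')\,g(b,b').$$
Each $Q_{aba'b'}$ has total mass one and the entries of $D$ sum to zero. Hence
$$\sum_\tau Z(\tau)=0.\tag{7}$$
Because of the clipping, $|X|+|Y|+|Z|\lesssim m(\tau)$ for every $\tau$.

In Steps 2 and 3, $\tau$ is good. Only edges and links of $G$ contribute as values of $W_i,W_j$. For these values the one-record tables are averages of rows or columns of $f$ and $g$, so no clipping occurs.

**Step 2: expanding $X$.** When $W_i=(a,b_a)$ and $W_j=(a',b_{a'})$, the transcript has probability $f(a,a')g(b_a,b_{a'})$. Therefore
$$X=\sum_{a,b,a',b'}D(a,b)D(a',b')\,f(a,a')\,\frac{g(b,b_{a'})\,g(b_a,b')}{g(b_a,b_{a'})}.$$
By (5), the fraction equals
$$g(b,b')\exp\big(-\beta_g[\mathbf 1_b-\mathbf 1_{b_a},\ \mathbf 1_{b'}-\mathbf 1_{b_{a'}}]\big).$$
Expand the exponential to first order. In the linear term, substitute
$$f(a,a')g(b,b')=f_0g_0\big(r(a)s(b)r'(a')s'(b')+O(\Delta)\big).$$
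This gives
$$X=Z-f_0g_0\,\beta_g[q(r,s),q(r',s')]+O(f_0g_0\Delta^2).\tag{8}$$

**Step 3: expanding $Y$.** Let $W_i=e$ and $W_j=e'$ be passive links. Put $g_{kl}=g(b_e^k,b_{e'}^l)$ for $k,l\in\{0,1\}$, and $\Sigma=\sum_{k,l}g_{kl}$. The transcript has probability $f(a_e,a_{e'})\Sigma/4$, and the posterior law of $(J_i,J_j)$ is $(g_{kl}/\Sigma)$. Thus
$$Y=\sum_{e,e'}c_e(r_i,s_i)\,c_{e'}(r_j,s_j)\,f(a_e,a_{e'})\,\frac{g_{00}g_{11}-g_{01}g_{10}}{4\Sigma}.$$
By (5), $(r_i,s_i)=(r,s)+O(\Delta)$ and $(r_j,s_j)=(r',s')+O(\Delta)$. Also,
$$\begin{aligned}
f(a_e,a_{e'})&=f_0\,r(a_e)r'(a_{e'})\,(1+O(\Delta)),\\
\Sigma^{-1}&=\big[g_0\big(s(b_e^0)+s(b_e^1)\big)\big(s'(b_{e'}^0)+s'(b_{e'}^1)\big)\big]^{-1}(1+O(\Delta)),\\
g_{00}g_{11}-g_{01}g_{10}&=g_0^2\,s(b_e^0)s(b_e^1)s'(b_{e'}^0)s'(b_{e'}^1)\,\big(\beta_g[d_e,d_{e'}]+O(\Delta^2)\big).
\end{aligned}$$
Since $\beta_g[d_e,d_{e'}]=O(\Delta)$, the definition of $c_e$ shows that the $(e,e')$ term of $Y$ is
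$$f_0g_0\,q_e(r,s)\,q_{e'}(r',s')\,\beta_g[d_e,d_{e'}]+O(f_0g_0\Delta^2).$$
Summing over $e,e'$,
$$Y=f_0g_0\,\beta_g[q(r,s),q(r',s')]+O(f_0g_0\Delta^2).\tag{9}$$

**Step 4: summing.** The first-order terms in (8) and (9) cancel. So $X+Y-Z=O(f_0g_0\Delta^2)$ for good $\tau$. By (4) and (7),
$$\mathbb E\xi_i\xi_j+\mathbb E\zeta_i\zeta_j\lesssim\mathbb E_{W_{-ij}}\sum_{\tau\text{ good}}f_0g_0\Delta^2+\delta/\bar\epsilon.$$
Insert this in (6), apply Lemma 2, and use $n^2\delta/\bar\epsilon\le n\epsilon^2$. ∎

Lemmas 3 and 4 and the Cauchy–Schwarz inequality give
$$|\Phi'(t)|\lesssim\epsilon\sqrt{n/\kappa}+\bar\epsilon^2,$$
which implies (3). Integrating over $t\in[0,p]$ proves part 1.

**Part 2.** For $(a,b)\in\mathcal A\times\mathcal B$, take a simple path in $G$ from $a$ to $b$. Let $N_{ab}$ give its edges the alternating weights $+1,-1,\dots,+1$. This signed measure has the same marginals as the point mass at $(a,b)$.

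Put $N=\sum_{a,b}(P'-P)(a,b)N_{ab}$. It is supported on edges of $G$, and its entries have magnitude at most $|\mathcal A||\mathcal B|p$. For small enough $c_G$, the distribution $P+N$ gives mass at least $\kappa/2$ to each edge. It has the same marginals as $P'$, so part 1 applies to $P+N$ and $P'$.

Finally, $\mathrm{KL}(P+N\,\|\,P)\le\chi^2(P+N\,\|\,P)\lesssim p^2/\kappa$. By Pinsker's inequality, $(P+N)^n$ and $P^n$ are within $O(p\sqrt{n/\kappa})$ in total variation. The triangle inequality finishes the proof. ∎

### B.5 Proof of Theorem 4 [Halfspaces]

We use Assouad's method. Let $M=\lfloor1/(2\gamma^2)\rfloor-5$, so that $M\ge1/(8\gamma^2)$. Features have the form $x=(a,b)/\sqrt2$, where $a\in\{0,1\}$ and $b\in\{\pm e_0,\dots,\pm e_M\}$ is a signed basis vector.

For $s\in\{\pm1\}^M$ and $q\le1/2$, define $P_s$ as follows.

- Mass $1-q$ is spread evenly over $2M+4$ *common* records. These are $((1,+),b)$ for every $b$, together with $((0,+),e_0)$ and $((0,-),-e_0)$.
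- Mass $q$ is spread evenly over $2M$ *rare* records. These are $((0,s_k),e_k)$ and $((0,-s_k),-e_k)$ for $1\le k\le M$.

The unit vector $(2;1,s_1,\dots,s_M)/\sqrt{M+5}$ has margin at least $1/\sqrt{2(M+5)}\ge\gamma$ on $P_s$.

Let $s,s'$ differ only in coordinate $k$. Then $P_s$ and $P_{s'}$ have the same marginals. They differ only on $\mathcal A\times\mathcal B$, where
$$\mathcal A=\{(1,+),(0,+),(0,-)\},\qquad\mathcal B=\{\pm e_0,\pm e_k\}.$$
The six common records in $\mathcal A\times\mathcal B$ form a spanning tree, and each has mass at least $\kappa=1/(12M)$.

Apply part 1 of Theorem 3 with $p=q/(2M)$. Either party's views under $P_s$ and $P_{s'}$ are within distance $K_\epsilon q\sqrt{3n/M}$, where $K_\epsilon=Ce^{C\epsilon}\epsilon$. This is below $1/2$ for
$$q=\min\Big\{\frac12,\ \frac{\sqrt{M/n}}{4K_\epsilon}\Big\}.$$
So when $s$ is uniform, any guess of $s_k$ from one party's view is wrong with probability at least $1/4$.

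For a one-sided classifier, let the guess be its prediction at $(0,e_k)/\sqrt2$. For a split classifier, let the passive party guess the sign of $S^B(e_k/\sqrt2)-S^B(-e_k/\sqrt2)$. In both cases the guess is right whenever both rare records with index $k$ are classified correctly.

The expected error, averaged over $s$, is therefore at least $M\cdot\frac q{2M}\cdot\frac14=q/8$. ∎

### B.6 Proof of Corollary 1 [Set Disjointness]

We may assume $1\le k\le n/240$. Let $P$ be uniform on $\{00,01,10\}$, and put
$$P'=P+p(\mathbf 1_{11}+\mathbf 1_{00}-\mathbf 1_{01}-\mathbf 1_{10}),\qquad p=40k/n\le1/6.$$
The marginals agree, and $\{00,01,10\}$ is a connected graph whose edges have mass at least $1/6$.

Under $P^n$ the sets are disjoint. Under $P'^n$, Chebyshev's inequality gives $|X\cap Y|\ge k$ with probability at least $29/30$. So the deciding party's views are at distance at least $\frac23\cdot\frac{29}{30}-\frac13>\frac14$. Part 1 of Theorem 3 now gives the bound on $k$.

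For tightness, one party sends $\mathrm{RR}_\epsilon$ of each of its bits. The other sums the responses over its own set and adds Laplace noise of scale $\coth(\epsilon/2)/\epsilon$. This estimates $|X\cap Y|$ without bias, with standard deviation $O(\sqrt n/\epsilon+1/\epsilon^2)$. That is $O(\sqrt n/\epsilon)$ whenever $\sqrt n/\epsilon\le n$. ∎

### B.7 Proof of Theorem 5 [Dichotomy]

Constants here may depend on $\mathcal H$. Applying randomized response to each coordinate, with the budget divided evenly, lets a party release an unbiased estimate of the indicator vector of its symbol. The entries of this estimate are $O(1/\epsilon)$.

**Lower bound for linked classes.** Take $h,h',z=(a,b)$ as in Definition 3. Let $G$ be the component in question and $\mu$ the uniform distribution on its edges. Put $u=(a,h(z))$ and $u'=(a,h'(z))$. Using the path measures from the end of B.4, define
$$P=\mu+2\alpha(\mathbf 1_{(u,b)}-N_{ub}),\qquad P'=\mu+2\alpha(\mathbf 1_{(u',b)}-N_{u'b}).$$
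For small $\alpha$ these are distributions labeled by $h$ and $h'$. They have the marginals of $\mu$ and give constant mass to each edge of $G$.

A classifier with error at most $\alpha$ must predict $h(z)$ at $z$ under $P$, and $h'(z)$ under $P'$. The views are therefore at distance at least $1/3$. Part 1 of Theorem 3 gives $\alpha\epsilon\sqrt n=\Omega(1)$.

**Upper bound for all classes.** The passive party releases its estimated indicator vectors. The active party combines them with its own symbols to form an unbiased estimate of the table $P$. This estimate has $\ell_1$-sensitivity $O(1/(\epsilon n))$, and the active party publishes it with Laplace noise. The expected $\ell_1$ error is
$$O\big(1/(\epsilon\sqrt n)+1/(\epsilon^2n)\big).$$
At each feature point, predict the label with the largest estimated mass. The classification error is at most the $\ell_1$ error. By Markov's inequality, $O(1/(\alpha^2\epsilon^2))$ records suffice.

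**Upper bound for classes that are not linked.** Put $\alpha'=\alpha/|\mathcal X^A\times\mathcal X^B|$. Fix $h,h'$ and $z=(a,b)$ with $h(z)\ne h'(z)$. We build a test with the following guarantee. If one of $h,h'$ labels the data and $z$ has mass at least $\alpha'$, the test returns that hypothesis, except with an arbitrarily small constant probability.

Call a record *crossing* if its two symbols lie in different components of the agreement graph. The class is not linked, so after possibly exchanging $h$ and $h'$, the record $((a,h(z)),b)$ is crossing. Let $m$ be the probability of a crossing record.

Let $S(u,v)=1$ if the record $(u,v)$ is consistent with $h$, and $S(u,v)=-1$ otherwise. No crossing record is consistent with both hypotheses. So there are two cases.

- If $h$ labels the data, then $m\ge\alpha'$ and $S=1$ on all crossing records that occur.
- If $h'$ labels the data, then $S=-1$ on all crossing records that occur.

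For each record, both parties release estimated indicator vectors with budget $\epsilon/2$. These give a public unbiased estimate $\hat S_i$ of $S(u_i,v_i)$. It satisfies $|\hat S_i|\le1/(4\rho)$ for some $\rho=\Theta(\epsilon^2)$ with $\rho\le1/4$.

Draw a public bit $T_i$ that equals $1$ with probability $\frac12+\rho\hat S_i$. For each $i$, also draw an independent public random sign for every component of the graph.

Consider a block of $B$ records and a value $t\in\{0,1\}$. Each party multiplies the signs of its own symbols' components over the records of the block with $T_i=t$. It sends $\mathrm{RR}_{\epsilon/4}$ of this product. Let $R_t$ be the product of the two messages. Each party's total budget for a record is $\epsilon/2+2\cdot\epsilon/4=\epsilon$.

The two signs of a non-crossing record cancel, while those of a crossing record are independent. Hence $|R_t|=O(\epsilon^{-2})$ and
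$$\mathbb ER_t=(1-\lambda_t)^B,\qquad\lambda_t=\Pr[\text{record $i$ is crossing and }T_i=t].$$

If $h'$ labels the data, then $\lambda_0\ge\lambda_1$. So $\mathbb E(R_0-R_1)\le0$ for every $B$.

If $h$ labels the data, then $\lambda_1=m(\frac12+\rho)$ and $\lambda_0=m(\frac12-\rho)$. Let $k^*=\lfloor\log_2(1/\alpha')\rfloor$. Some $B=2^k$ with $0\le k\le k^*$ satisfies $\frac12<mB\le1$. For this $B$,
$$\mathbb E(R_0-R_1)\ge2\rho mB\,(1-\lambda_1)^{B-1}\ge\rho(1-B\lambda_1)\ge\rho/4.$$

For each $k\le k^*$, average $R_0-R_1$ over $\lceil C_1\epsilon^{-8}(k^*-k+1)^2\rceil$ fresh blocks of size $2^k$. Return $h$ if some average exceeds $\rho/8$, and return $h'$ otherwise. By Chebyshev's inequality and a union bound over $k$, the failure probability is $O(1/C_1)$. The number of records used is
$$O\Big(\epsilon^{-8}\sum_{k\le k^*}2^k(k^*-k+1)^2\Big)=O\big(1/(\alpha\epsilon^8)\big).$$

Run this test on fresh records for every $z$ and every pair of hypotheses that disagree at $z$. There are constantly many tests. At each $z$, predict with a hypothesis that wins all its tests at $z$, or arbitrarily if there is none.

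For large $C_1$, with probability at least $2/3$ the true hypothesis wins all its tests at all points of mass at least $\alpha'$. At such a point, every hypothesis with a different label has lost a test, so the prediction is correct. The remaining points have total mass at most $\alpha$. ∎

## Appendix C: Extension to Smooth Feature Distributions

The slow rate also occurs for a fixed, known feature distribution with a single unknown parameter.

**Corollary 2.** Let $(x^A,x^B)\in\mathbb R^2$ have a density $\varrho$ whose logarithm is Lipschitz, for example two independent Laplace variables. Let $y=\operatorname{sign}(x^A+x^B-t)$ for an unknown $t\in[0,1]$. For fixed $\epsilon$, every $(\epsilon,\delta)$-private protocol with a one-sided output has expected error $\Omega(n^{-1/2})$ for some $t$.

Without privacy this is the problem of learning a threshold, which has expected error $O(1/n)$.

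*Proof.* Constants may depend on $\varrho$ and $\epsilon$. Compare the thresholds $0$ and $t\le1/2$. They disagree on the strip $\mathcal S=\{0<x^A+x^B<t\}$. The density of $x^A+x^B$ is positive and has a Lipschitz logarithm, so the strip has mass $p=\Theta(t)$.

Draw $(a,b)$ from $\varrho$ conditioned on $\mathcal S$. Let $a'=a+U_1$ and $b^\pm=b\pm U_2$, where $U_1$ and $U_2$ are independent and uniform on $[4,5]$ and $[2,3]$. The five random records
$$((a,+),b^+),\quad((a,-),b^-),\quad((a',+),b^-),\quad((a',+),b),\quad((a',+),b^+)$$
lie outside $\mathcal S$ and are consistent with both thresholds. They form the graph of Section 4.2.

The features of each of these records have density $O(\varrho)$. For example, the density of $(a,b^+)$ at $(x_1,x_2)$ is
$$p^{-1}\int\varrho(x_1,b)\,\mathbf 1[(x_1,b)\in\mathcal S]\,\mathbf 1[2\le x_2-b\le3]\,db=O(t/p)\,\varrho(x_1,x_2).$$
The other single shifts are symmetric, and a second bounded shift costs another constant factor.

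So for a small constant $\kappa>0$, both data distributions are mixtures of three parts:

- the five records above, with weight $\kappa$ each;
- the record $((a,+),b)$ for threshold $0$, or $((a,-),b)$ for threshold $t$, with weight $p$;
- a remainder common to both distributions.

The parties can simulate these data from the six symbols of Section 4.2 and an extra record $(\bot,\bot)$. For each record they publicly draw $(a,b,U_1,U_2)$ and a sample from the remainder. Each party then substitutes the value named by its own symbol. Running the given protocol on the result is an $(\epsilon,\delta)$-private protocol on finite alphabets.

By part 2 of Theorem 3, the views under the two thresholds are within distance $O(p\sqrt n)$. This is at most $1/2$ when $t$ is a small constant times $n^{-1/2}$. The errors of any classifier under the two thresholds sum to at least $p$. Hence one of the two expected errors is at least $p/4=\Omega(n^{-1/2})$. ∎
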